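\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\cN}{\mathcal N}
\begin{document}

\title{The Finite Time Response of Driven Unitary Random Matrices\\
for Random and Non-Random Forces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The time integral of the autocorrelation function of the force exerted by a fast quantum system on a slow coordinate $X$ is calculated without holding $X$ fixed. Auslaender and Fishman found that for the Gaussian unitary ensemble (GUE), in the leading order of the adiabatic expansion, this integral vanishes after the Heisenberg time. Here their $N\times N$ model is studied with $X=vt$ and the exact evolution. The integral is averaged over the ensemble, over a fixed energy window in the bulk and over $0\le t\le T$. It is proved that this average tends to the classical value as $N\to\infty$, provided $T\ge N^{\epsilon}\max(v^{-2/3},(Nv)^{-2})$ and $vT\to0$. These conditions admit fast driving, the Landau--Zener regime and the crossover between them. The result is then extended to a GUE Hamiltonian driven along any smooth, possibly nonlinear, normalized path spanned by finitely many bounded traceless non-random matrices. The extension concerns the total force, that is the mean square change of the energy, and requires in addition $T\le v^{-2/3-1/60}$.
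\end{abstract}

\section{Introduction}

A slow coordinate coupled to a fast chaotic system loses energy to it. Classically the rate is fixed by the time integral of the autocorrelation function of the force \cite{Ott,BR,Jar}. Berry and Robbins \cite{BR} observed that this integral, taken to infinite time, is zero if the fast system has a discrete spectrum. In their calculation the correlation function is evaluated with the slow coordinate held fixed. The question addressed here is what becomes of the integral at long but finite times when the coordinate moves, and whether the answer depends on the nature of the force.

Let the fast system have the Hamiltonian $H(X)$, with ordered levels $E_n(X)$, and let $X=vt$ and $\hbar=1$. The evolution operator is $U(t,s)$, and the initial state is an eigenstate $|n\rangle$ of $H(0)$. The fluctuating force and the integral of its correlation function are
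\begin{align}
F_n(t)&=U(0,t)\,[H'(vt)-E_n'(vt)]\,U(t,0),\label{force}\\
I_n(t)&=\int_0^t\re\langle n|F_n(t)F_n(s)|n\rangle\,ds .\label{Idef}
\end{align}
The same integral for the total force, where $E_n'$ is not subtracted, is denoted by $\tilde I_n(t)$. Let $P_{nm}$ be the probability of being in level $m$ at time $T$. The time derivative of $U^\dagger HU$ is $vU^\dagger H'U$, and therefore
\begin{equation}\label{spread}
\begin{aligned}
2v^2\int_0^TI_n\,dt&=\sum_mP_{nm}\,[E_m(vT)-E_n(vT)]^2,\\
2v^2\int_0^T\tilde I_n\,dt&=\sum_mP_{nm}\,[E_m(vT)-E_n(0)]^2 .
\end{aligned}
\end{equation}
At $v=0$ the integrand of (\ref{Idef}) is $\sum_{m\ne n}|H'_{nm}|^2\cos[(E_n-E_m)(t-s)]$, which is the correlation function of \cite{BR}.

Auslaender and Fishman \cite{AF} evaluated (\ref{Idef}) at $v=0$ in random matrix theory (RMT), for the model of Austin and Wilkinson \cite{AW},
\begin{equation}\label{model}
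H(X)=H_1\cos X+H_2\sin X .
\end{equation}
In this paper $H_1,H_2$ are independent $N\times N$ GUE matrices with weight $\exp(-\frac N2\Tr H^2)$. The level density is $N\rho(E)$ with $\rho(E)=\sqrt{4-E^2}/2\pi$, and the Heisenberg time is $T_H=2\pi N\rho(E)$. In these units their result for large $N$ reads
\begin{equation}\label{frozen}
\av{I(t)}=I_{cl}\,\max(1-t/T_H,0)^2,\qquad I_{cl}(E)=\pi\rho(E),
\end{equation}
where $I_{cl}$ is the classical value. For the total force a term $t/N$ is added. Neither expression stays near $I_{cl}$ beyond $T_H$. Two limitations were pointed out in \cite{AF}: higher orders of the adiabatic expansion may change the behavior at later times, and the dependence of (\ref{model}) on $X$ is special.

Dissipation at $v\neq0$ has been analyzed by physical arguments. Wilkinson \cite{W88} treated fast driving by the Kubo formula and slow driving by Landau--Zener transitions, and for GUE the two rates agree. In our units the regimes meet at $v\sim N^{-3/2}$. The time scales of driven chaotic systems were mapped by Cohen \cite{Cohen}. The work closest to ours is that of Skvortsov \cite{Sk}, who conjectured that for GUE the model (\ref{model}) absorbs energy at the classical rate at all velocities. The expansion of the Keldysh $\sigma$-model at large velocity supports this to two loops \cite{Sk,SBK} and to four loops \cite{IS}. These calculations give no control of the evolution at intermediate velocities, and they assume a Gaussian force.

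Two results are proved here. Both involve the time
\begin{equation}\label{Tstar}
T_*=\max\left(v^{-2/3},\,(Nv)^{-2}\right).
\end{equation}
The first entry is the time for dephasing by the drive \cite{Sk}. The second is the time at which the classical spread of the energy reaches a level spacing. Theorem~\ref{thm1} states that in the model (\ref{model}) both $I_n$ and $\tilde I_n$, averaged over the ensemble, over a window of bulk energies and over $0\le t\le T$, tend to $I_{cl}$ if $T\ge N^\epsilon T_*$ and $vT\to0$. Thus the vanishing of (\ref{frozen}) does not persist, and the classical value is recovered while $X$ has hardly changed. Every velocity $v=N^{-c}$ with $0<c<2$ is covered. Theorem~\ref{thm2} states that for $\tilde I_n$, and for $T\le v^{-2/3-1/60}$, neither the randomness of the force nor the special form of (\ref{model}) is needed. The term $H_2\sin X$ can be replaced by any smooth normalized combination of finitely many bounded traceless non-random matrices. If $v$ is any fixed multiple of $N^{-3/2}$, then $T_*$ is of the order of $T_H$, and the two theorems apply to $T=N^a$ with $1<a<3/2$ and $1<a<41/40$ respectively.

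Section \ref{SecRMT} treats the model (\ref{model}). Section \ref{SecGen} treats non-random forces. The results and their limitations are discussed in Section \ref{SecDisc}.

\section{The driven random matrix model}\label{SecRMT}

\subsection{The result and the parameters}

\begin{theorem}\label{thm1}
Let $H(X)$ be the GUE model (\ref{model}). Fix $\epsilon>0$ and let $v>0$ and $T$ depend on $N$ so that $T\ge N^\epsilon T_*$ and $vT\to0$. For every continuous $h$ with compact support in $(-2,2)$,
\begin{equation}\label{main}
\lim_{N\to\infty}\av{\frac1N\sum_nh(E_n(0))\,\frac1T\int_0^TI_n(t)\,dt}
=\int h\,I_{cl}\,\rho\,dE ,
\end{equation}
and the same holds for $\tilde I_n$. If the levels are initially occupied according to a smooth function $f$, with $f'$ compactly supported in $(-2,2)$, the mean energy absorbed is $\pi Nv^2T\,[-\int f'\rho^2dE+o(1)]$.
\end{theorem}

We put $K=N^{\epsilon/10}$ and $R=\min(N,v^{-2/3})/K$. For large $N$ the hypotheses give $N^{-2+\epsilon}\le v\le N^{-3\epsilon}$ and
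\begin{equation}\label{par}
K^{19}\le R\le \frac NK,\qquad v^2R^3\le K^{-3},\qquad K^{11}R\le T\le\frac1v,\qquad v^2T\ge\frac{K^8}{R^2}.
\end{equation}
We write $\tr=N^{-1}\Tr$ and $\|M\|_2^2=\tr M^\dagger M$, while $\|M\|$ is the operator norm. Also $H_t=H(vt)$, $H_t'=H'(vt)$ and
\[
\phi(t,s)=\tr U(t,s),\qquad \varphi(r)=\int e^{-irE}\rho\,dE,\qquad \cN(E)=\int_{-\infty}^E\rho .
\]
The function $\varphi(r)=\mathrm J_1(2r)/r$ is real and even, and
\begin{equation}\label{bessel}
|\varphi(r)|+|\varphi'(r)|\le C(1+|r|)^{-3/2},\qquad \varphi'(u)=-\int_0^u\varphi(r)\varphi(u-r)\,dr .
\end{equation}
The constants $C,c$ do not depend on $N$, $v$ or $T$.

An event is called \emph{negligible} if its probability is $O(N^{-D})$ for every $D$. Every quantity averaged below is bounded by $N^C(1+\|H_1\|+\|H_2\|)^C$. Negligible events therefore contribute $O(N^{-D})$, and such terms are omitted. We use the rigidity of the spectrum \cite[Theorem 2.2]{EYY}: outside a negligible event the levels of a GUE matrix satisfy
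\begin{equation}\label{rigid}
\sup_E\Big|\frac{\#\{n:E_n\le E\}}N-\cN(E)\Big|\le\frac KN,\qquad
|E_n-\bar E_n|\le\frac{KN^{-2/3}}{\min(n,N+1-n)^{1/3}},
\end{equation}
where $\bar E_n\in[-2,2]$ and $\cN(\bar E_n)=n/N$. A diagonal matrix $\Lambda$ with such levels is called \emph{regular}. In particular $\|\Lambda\|\le3$.

Let $\mu_t(dE,dE')$ be the joint distribution of the initial and final energies, defined by
\[
\int f(E)g(E')\,d\mu_t=\av{\tr\, g(H_t)U(t,0)f(H_0)U(0,t)} .
\]
The model has two symmetries. First, the process $H_t$ is stationary, and $H_t,H_t'$ are independent GUE matrices. Second, the transposed and reversed process $s\mapsto H_{t-s}^{\mathsf T}$ has the same distribution, and its evolution operator from $0$ to $t$ is $U(t,0)^{\mathsf T}$. Hence $\mu_t$ is symmetric in $E$ and $E'$.

\subsection{An exact relation}

Write $H_2=\sum_\alpha x_\alpha e_\alpha$, where the $x_\alpha$ are independent standard normal variables and the $N^2$ Hermitian matrices $e_\alpha$ satisfy $\Tr e_\alpha e_{\alpha'}=\delta_{\alpha\alpha'}/N$. Then
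\begin{equation}\label{sumrule}
\sum_\alpha e_\alpha Me_\alpha=\tr M,\qquad \sum_\alpha|\tr e_\alpha M|^2=N^{-2}\|M\|_2^2 .
\end{equation}
Let $f$ be real, and either smooth with compact support or $f(E)=E$. Define
\[
\varrho_t=U(t,0)f(H_0)U(0,t),\qquad \psi(t,s)=\tr\varrho_tU(t,s),\qquad
J(t,r)=\av{\im\phi\bar\psi}\big|_{s=t-r}.
\]
The derivative of $\varrho_t$ with respect to $x_\alpha$ is
\begin{equation}\label{drho}
\partial_\alpha\varrho_t=-i\int_0^t\sin(vs)\,[U(t,s)e_\alpha U(s,t),\varrho_t]\,ds .
\end{equation}
The starting point is the trivial identity $\tr H_2[\varrho_t,H_2]=0$. We integrate by parts in the first factor $H_2$. Since $\tr e_\alpha[\varrho_t,e_\alpha]=0$, only (\ref{drho}) contributes, and (\ref{sumrule}) gives
\begin{equation}\label{ward0}
\int_0^t\sin(vs)\av{\re\left(\phi\,\overline{\tr H_2\varrho_tU}-\bar\psi\,\tr H_2U\right)}ds=0,\qquad U=U(t,s).
\end{equation}
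Both $L=U$ and $L=\varrho_tU$ satisfy $\partial_tL=-iH_tL$ and $\partial_sL=iLH_s$. Moreover $H_t\cos vs-H_s\cos vt=H_2\sin v(t-s)$. Consequently
\[
\mathcal D\tr L=-i\tr H_2L,\qquad \mathcal D=\frac{\cos(vs)\,\partial_t+\cos(vt)\,\partial_s}{\sin v(t-s)} ,
\]
and the average in (\ref{ward0}) equals $\mathcal D\av{\im\phi\bar\psi}$. In the variables $t$ and $r=t-s$, with $X=vt\le1$ and $\theta=vr$, this means
\[
\int_0^t\sin(X-\theta)\left[\frac{\cos(X-\theta)}{\sin\theta}\,\partial_tJ+\Big(\sin X-\cos X\tan\frac\theta2\Big)\partial_rJ\right]dr=0 .
\]
We integrate the second term by parts, using $J(t,0)=0$, and multiply by $v/(\sin X\cos X)$. The outcome, exact for every $N$, is
\begin{equation}\label{ward}
\int_0^t\left[a(t,r)\,\partial_tJ+b(t,r)\,J\right]dr=0,
\end{equation}
where
\[
a=\frac{v\sin(2X-2\theta)}{\sin2X\,\sin\theta},\qquad
b=v^2\left[\frac{\cos(X-\theta)}{\cos X}\Big(1-\frac{\tan\frac\theta2}{\tan X}\Big)+\frac{\sin(X-\theta)}{2\sin X\cos^2\frac\theta2}\right].
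\]
One has $a=v\cos2\theta/\sin\theta-2v\cot2X\cos\theta$. For $0<\theta\le X\le1$ the coefficients therefore obey
\begin{equation}\label{coef}
\begin{gathered}
a(t,t)=0,\qquad |a-1/r|\le C/t,\qquad |\partial_ta|\le C/t^2,\\
b(t,0)=\tfrac32v^2,\qquad |b|\le Cv^2,\qquad |\partial_rb|\le Cv^2/t .
\end{gathered}
\end{equation}

Next split $\varrho_t=f(H_t)+\Delta_t$, and accordingly $J(t,r)=j(r)+\tilde J(t,r)$. The part $j$ that comes from $f(H_t)$ is independent of $t$, by stationarity. For $y(t)=\int_0^ta\tilde J\,dr$, Eq.~(\ref{ward}) gives
\begin{equation}\label{yeq}
\frac{dy}{dt}=\int_0^t(\partial_ta-b)\,\tilde J\,dr-\int_0^tb\,j\,dr .
\end{equation}
It will turn out that $y$ measures the spread of the energy, that the first integral is small, and that the second is determined by times $r$ of order one. This is why the long time rate takes its short time value. The size of $\Delta_t$ is measured by
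\[
\delta(t)^2=\av{\|\Delta_t\|_2^2}=\int[f(E)-f(E')]^2d\mu_t .
\]

\subsection{Bounds on traces of the evolution operator}

For any Hermitian Hamiltonian let $G$ be the integral operator on $L^2[s,t]$ with kernel $\phi(r,r')$, and let $\gamma=\gamma[s,t]$ be its norm. For any $u$ one has $\phi(r,r')=\tr U(r,u)U(r',u)^\dagger$. Hence $\gamma$ is the best constant in each of the dual inequalities
\begin{equation}\label{gamma}
\Big\|\int_s^t\xi(r)U(r,u)\,dr\Big\|_2^2\le\gamma\|\xi\|_{L^2}^2,\qquad
\int_s^t|\tr MU(r,u)|^2dr\le\gamma\|M\|_2^2 ,
\end{equation}
which hold also with $U(u,r)$. The second shows that $\gamma$ increases with the interval and is subadditive.

We bound $\gamma$ by a variant of Kato's method of smooth perturbations \cite{Kato}. Fix a regular $\Lambda$ and a time $\ell$ with $1\le\ell\le N/K$. Put $\eta=1/\ell$ and
\[
w(E)=\max(1,|E+i\eta|^{-1/2}),\qquad D_E=w(\Lambda-E),\qquad
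\|W\|_{(\ell)}=\sup_{E,E'}\|D_EWD_{E'}\| .
\]
Always $\|W\|_{(\ell)}\le\ell\|W\|$.

\begin{lemma}\label{lemD}
(a) Let $W$ be a GUE matrix, or $W=QW_0Q^\dagger$ with $Q$ Haar distributed, $\tr W_0=0$ and $\|W_0\|\le C$. Outside a negligible event $\|W\|_{(\ell)}\le C\sqrt\ell\log N$.

(b) On an interval $[s_0,s_1]$ of length at most $\ell$, let $U$ be generated by $\Lambda+\sum_kp_k(t)W_k$, where the sum is finite and the $p_k$ may be complex. Suppose that
\[
\kappa=\sum_k\left(\sup|p_k|+\ell\sup|p_k'|\right)\|W_k\|_{(\ell)}\le c/\log N
\]
with a small constant $c$. Then $\|U(s_1,s_0)\|\le2$. If the generator is Hermitian, $\gamma[s_0,s_1]\le C\log^2N$.
\end{lemma}

\begin{proof}
By (\ref{rigid}), an energy interval of length $l\ge\eta$ contains at most $3Nl$ levels. In particular $\|D_E\|_2^2\le C\log N$.

(a) For fixed unit vectors, $\langle\chi|W|\chi'\rangle$ has mean zero and exceeds $u$ in modulus with probability at most $Ce^{-cNu^2}$. In the Haar case this is the concentration inequality for functions on the unitary group with a bounded Lipschitz constant in the Hilbert--Schmidt metric \cite{MM}. Let $\Pi,\Pi'$ project on two sets of consecutive levels, and let $m$ be the largest of $K$ and their ranks. Using $\frac14$-nets of the two unit spheres, each of at most $9^{2m}$ points, we get $\|\Pi W\Pi'\|\le C\sqrt{m/N}$ except with probability $e^{-m}$. Outside a negligible event this holds for all such pairs. Now $D_E\le C\sum_j(2^j\eta)^{-1/2}\Pi_j$, where $\Pi_j$ projects on $|\Lambda-E|\le2^j\eta$. The sum runs from $j=0$ to the first $j$ with $2^j\eta\ge1$, for which we take $\Pi_j=1$. All these matrices are diagonal, so
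\[
\|W\|_{(\ell)}\le C\sum_{j,k}\left(\frac{2^j+2^k}{2^{j+k}\,\eta}\right)^{1/2}\le C\sqrt\ell\log N .
\]

(b) Take $s_0=0$. Continue each $p_k$ linearly to zero over a length $\ell$ on both sides. Its Fourier transform then has $L^1$ norm at most $C(\sup|p_k|+\ell\sup|p_k'|)$. The term of order $n\ge1$ in the Dyson series of $U(t,0)$ is thus a superposition of terms with successive perturbations $e^{-i\omega_jt}W_{k_j}$. With $\mathcal R(E)=(E+i\eta-\Lambda)^{-1}$ and $\Omega=\sum_j\omega_j$, such a term is
\[
\frac{ie^{\eta t}}{2\pi}\int e^{-iEt}\,\mathcal R(E)W_{k_n}\mathcal R(E-\omega_n)\cdots W_{k_1}\mathcal R(E-\Omega)\,dE .
\]
Put $\tilde D_E=|\mathcal R(E)|D_E^{-1}$. Then $\tilde D_E\le D_E$ and $\int\tilde D_E^2\,dE\le C\log N$. The product of matrices above has the form $\tilde D_EB(E)\tilde D_{E-\Omega}$ with $\|B(E)\|\le\prod_j\|W_{k_j}\|_{(\ell)}$. By the Schwarz inequality in $E$, the term of order $n$ has norm at most $(C\kappa)^n\log N$ for $t\le\ell$. This proves the first claim.

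Integrating against $\xi(t)$ replaces the scalar factor by a function $\hat\xi(E)$ with $\|\hat\xi\|_{L^2}\le C\|\xi\|_{L^2}$. For any matrix $M$,
\[
\int|\hat\xi(E)|\,\|D_E\|_2\,\|\tilde D_{E-\Omega}M\|_2\,dE\le C\log N\,\|\xi\|_{L^2}\|M\|_2 .
\]
So order $n$ contributes at most $C(C\kappa)^n\log N\,\|\xi\|_{L^2}$ to $\|\int\xi(t)U(t,0)dt\|_2$. This holds also for $n=0$, since $|\mathcal R(E)|=D_E\tilde D_E$. Summing over $n$ gives the second claim.
\end{proof}

\begin{lemma}\label{lemL}
In the model (\ref{model}), $\gamma[t,t+R]\le K$ outside a negligible event, and
\begin{gather}
\av{\gamma[t,t+\tau]^2}^{1/2}\le CK\tau/R\qquad(\tau\ge R),\label{weg}\\
\int_0^R\av{|\phi(t,t-r)-\varphi(r)|^2}\frac{dr}{r^2}\le\frac C{R^2}.\label{loc}
\end{gather}
\end{lemma}

\begin{proof}
By stationarity it suffices to consider $\gamma[0,R]$ and $\phi(r,0)$. Fix $H_1=\Lambda$ regular and replace $H_2$ by $\sqrt\lambda H_2$, with $0\le\lambda\le1$. Lemma~\ref{lemD} applies with $\ell=R$ and $\kappa\le C(v^2R^3+vR^{3/2}\log N)$. Hence $\gamma[0,R]\le C\log^2N$ outside a negligible event, and (\ref{weg}) follows by subadditivity. For (\ref{loc}) we bound three differences in $L^2([0,R],dr/r^2)$.

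First, at $\lambda=0$ we have $\phi(r,0)=\tr e^{-i\vartheta\Lambda}$ with $\vartheta=\sin(vr)/v$. The function $[\tr e^{-i\vartheta\Lambda}-\varphi(\vartheta)]/i\vartheta$ is the Fourier transform of the difference of the counting functions in (\ref{rigid}). By Plancherel's theorem its norm is at most $CK/N\le C/R$. Also $|\varphi(\vartheta)-\varphi(r)|\le Cv^2r^{3/2}$ by (\ref{bessel}), which contributes $Cv^2R\le C/R$.

Second, consider the average over $H_2$. Integration by parts gives
\[
\partial_\lambda\av{\phi(s,0)}=-\iint_{0<r'<r<s}\sin vr\,\sin vr'\av{\phi(r,r')\tr U(s,r)U(r',0)}dr\,dr' .
\]
Let $G^<$ be the operator with the kernel of $G$ restricted to $r'<r$. Its norm is bounded by the Rademacher--Menshov argument. Bisect $[0,R]$ repeatedly until the pieces are shorter than one. The pairs $r'<r$ that are separated at a given step form blocks with disjoint rows and disjoint columns, of total norm at most $\gamma$. The remainder has norm at most one. Thus $\|G^<\|\le1+C\gamma\log N$. Now multiply the last display by $\xi(s)/s$, with $\|\xi\|_{L^2}=1$, and integrate over $s$. Up to sign the result is the average of $\iint_{r'<r}\phi(r,r')\tr A(r)B(r')$, where
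\[
A(r)=\sin vr\int_r^R\frac{\xi(s)}sU(s,r)\,ds,\qquad B(r')=U(r',0)\sin vr' .
\]
Here $\|A\|_2\le v\sqrt\gamma$ by (\ref{gamma}), and $\|B\|_2\le vR$. The integral is therefore at most $v^2R^2\sqrt\gamma\,\|G^<\|\le Cv^2R^2\log^4N\le1/R$.

Third, at $\lambda=1$ we have $\partial_\alpha\phi(r,0)=\tr e_\alpha M$ with $\|M\|\le vr^2$. By (\ref{sumrule}) and the Gaussian Poincar\'e inequality, the variance over $H_2$ is at most $v^2r^4/N^2$. It contributes $v^2R^3/N^2\le R^{-2}$ to (\ref{loc}).
\end{proof}

Two consequences of (\ref{gamma}) and (\ref{weg}) will be used repeatedly. With $k(r)=\av{|\phi(r,0)|^2}$,
\begin{equation}\label{cons}
\int_0^\tau k\,dr\le CK\Big(1+\frac\tau R\Big),\qquad
\int_0^\tau|\tilde J(t,r)|\,dr\le CK\Big(1+\frac\tau R\Big)\delta(t).
\end{equation}

\subsection{The short time limit}

An initial condition for (\ref{yeq}) is needed. Take $f(E)=E$, and write $\sigma(t)$ for $\delta(t)$ in this case. Then $\sigma^2=2-2\av{\tr\varrho_tH_t}$, so that $d\sigma^2/dt=-2v\av{\tr\varrho_tH_t'}$. We integrate by parts in $H_t'$ at fixed $H_t$, using $H_{t-r}=H_t\cos vr-H_t'\sin vr$:
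\[
\av{\tr\varrho_tH_t'}=-2\int_0^t\sin(vr)J(t,r)\,dr-\sin(vt)\,k(t).
\]
The last term comes from the factor $H_0$ in $\varrho_t$. Since $\tr H_rU(r,0)=i\partial_r\phi(r,0)$, here $j=-k'/2$. An integration by parts in $r$ leads to
\[
\frac12\frac{d\sigma^2}{dt}=v^2\int_0^t\cos(vr)\,k(r)\,dr+2v\int_0^t\sin(vr)\,\tilde J(t,r)\,dr .
\]
This is the form taken at $v\ne0$ by the relation of \cite{AF} between the correlation integral and the form factor. By (\ref{cons}), $\sigma_*=\max_{t\le R}\sigma(t)$ satisfies $\sigma_*^2\le CKv^2R+CKv^2R^2\sigma_*$. With (\ref{par}) this gives
\begin{equation}\label{short}
\sigma(t)^2\le CKv^2R=o(v^2T)\qquad(t\le R).
\end{equation}

\subsection{The long time limit}

Call $f$ \emph{admissible} if it is smooth with compact support and if, on $[-3,3]$, $f'$ is nonnegative and vanishes outside a compact subset of $(-2,2)$. For such $f$ let
\[
S(t)=\int[f(E)-f(E')][\cN(E)-\cN(E')]\,d\mu_t .
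\]
The mass of $\mu_t$ outside $[-3,3]^2$ is negligible, and $0\le f'\le C\rho$ on $[-3,3]$. Hence $\delta^2\le CS\le C\sigma^2$. The next two lemmas evaluate the terms of (\ref{yeq}).

\begin{lemma}\label{lemY}
For $R\le t\le T$, $\;y(t)=-\frac\pi2S(t)+O\left(\delta(t)K\log N/R\right)$.
\end{lemma}

\begin{proof}
By (\ref{coef}) and (\ref{cons}), replacing $a$ by $1/r$ costs $CK\delta/R$. Each dyadic range of $r$ between $R$ and $t$ contributes at most the same amount. What remains is
\[
\int_0^R\av{\im\,\phi(t,t-r)\,\overline{\tr\Delta_tU(t,t-r)}}\frac{dr}r .
\]
By (\ref{gamma}) and Lemma~\ref{lemL}, replacing $\phi$ by $\varphi(r)$ costs $C\sqrt K\delta/R$. Duhamel's formula gives $\|U(t,t-r)-e^{-irH_t}\|\le C\min(1,vr^2)$ when $\|H_1\|,\|H_2\|\le3$. By (\ref{bessel}), replacing $U$ by $e^{-irH_t}$ therefore costs $Cv^{3/4}\delta\le C\delta/R$, and extending the integral to infinity costs $CR^{-3/2}\delta$. Since
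\[
\int_0^\infty\varphi(r)\frac{\sin rE}r\,dr=\pi\left[\cN(E)-\tfrac12\right],
\]
we are left with $\pi\av{\tr\Delta_t[\cN(H_t)-\frac12]}=\pi\int[f(E)-f(E')][\cN(E')-\frac12]\,d\mu_t$. By the symmetry of $\mu_t$ this equals $-\frac\pi2S(t)$.
\end{proof}

\begin{lemma}\label{lemJ}
Uniformly for $R\le\tau\le T$,
\[
\int_R^\tau dt\int_0^tb\,j\,dr=\pi^2v^2(\tau-R)\int f'\rho^3dE+o(v^2\tau).
\]
\end{lemma}

\begin{proof}
The left side is $v^2\tau\int g\,j\,dr$, where $g(r)=(v^2\tau)^{-1}\int_{\max(r,R)}^\tau b\,dt$ on $[0,\tau]$ and $g=0$ elsewhere. By (\ref{coef}), $g$ is bounded and has a jump $g(0)=\frac32(1-R/\tau)$ at the origin. Apart from this jump it has Lipschitz constant $C\log N/\tau$.

Write $f(E)=\int\hat f(u)e^{-iuE}du$ and $\phi_r=\phi(r,0)$. Since $\|e^{-iuH_r}-U(r+u,r)\|\le Cvu^2$,
\[
\tr f(H_r)U(r,0)=\int\hat f(u)\phi_{r+u}\,du+O(v).
\]
By (\ref{cons}), $\tau^{-1}\int_0^\tau\av{|\phi_r|}dr\le C\sqrt{K/R}$. As $v\tau\le1$, the error term contributes $o(1)$ to $\int gj$. In the main term we subtract the complex conjugate, and in the latter we substitute $(r,u)\to(r+u,-u)$. This gives
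\[
\int g\,j\,dr=\frac1{2i}\iint[g(r)-g(r+u)]\,\hat f(-u)\av{\phi_r\bar\phi_{r+u}}dr\,du+o(1).
\]
The integrand vanishes unless $-|u|\le r\le\tau+|u|$. Hence the Lipschitz part of $g$ contributes at most $C(\sqrt{K/R}+1/\tau)\log N=o(1)$. The jump involves only values of $r$ between $0$ and $-u$. For fixed $r$, $\phi_r\to\varphi(r)$ in probability, by (\ref{rigid}) and because $v\to0$. By dominated convergence and (\ref{bessel}), the coefficient of $g(0)$ tends to
\[
\frac1{2i}\int\hat f(u)\int_0^u\varphi(r)\varphi(u-r)\,dr\,du=\frac i2\int\hat f\varphi'\,du=\frac12\int Ef\rho\,dE .
\]
Finally $E\rho=-\frac{4\pi^2}3(\rho^3)'$, so this equals $\frac{2\pi^2}3\int f'\rho^3dE$.
\end{proof}

Now integrate (\ref{yeq}) from $R$ to $\tau$, and let $\delta_*=\max_{t\le T}\delta(t)$. By (\ref{coef}) and (\ref{cons}) the first integral in (\ref{yeq}) is at most $CK\delta_*/(Rt)$. Using (\ref{short}) and Lemmas \ref{lemY} and \ref{lemJ}, we find uniformly for $R\le\tau\le T$ that
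\[
S(\tau)=2\pi v^2(\tau-R)\int f'\rho^3dE+o(v^2T)+O\left(\delta_*K\log N/R\right).
\]
By (\ref{par}), $K\log N/R=o(v\sqrt T)$. Together with $\delta^2\le CS$ and (\ref{short}), this first bounds $\delta_*$ and then determines $S(T)$:
\begin{equation}\label{Sres}
\delta_*^2\le Cv^2T,\qquad S(T)=2\pi v^2T\left[\int f'\rho^3dE+o(1)\right].
\end{equation}

To pass from $S$ to (\ref{main}) we must exclude rare large changes of the energy. This is done by the integration by parts that is customary in proofs of the adiabatic theorem. Let $\mathcal AM=f(H_t)M-Mf(H_0)$ and $Z_k=\mathcal A^kU$, with $U=U(t,0)$. Then $\av{\|Z_k\|_2^2}=\int[f(E)-f(E')]^{2k}d\mu_t$. Let $\dot f=df(H_t)/dt$, and let $B$ be the derivative of the matrix function $f$ at $H_t$ in the direction $\dot f$, so that $[H_t,B]=[f(H_t),\dot f]$. Differentiation gives
\[
(\partial_t+iH_t)Z_2=2\dot fZ_1+[f(H_t),\dot f]U,\qquad
(\partial_t+iH_t)(Z_2+iBU)=2\dot fZ_1+i\dot BU .
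\]
The Fourier representation of $f$ shows that $\|\dot f\|+\|B\|\le Cv$ and $\|\dot B\|\le Cv^2$ when $\|H_1\|,\|H_2\|\le3$. Therefore $\av{\|Z_2(T)\|_2^2}^{1/2}\le Cv+CvT\delta_*$, which is $o(v\sqrt T)$ because $vT\to0$. By the Schwarz inequality, for every admissible $f$,
\begin{equation}\label{third}
\int|f(E)-f(E')|^3d\mu_T=o(v^2T).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm1}]
The right sides of (\ref{spread}) are nonnegative, so it suffices to treat smooth $h\ge0$. Choose admissible functions $f,f_1$ with $f'=h/\rho$ on $(-2,2)$ and $f_1'=1$ on an open interval containing the support of $h$. For $E,E'\in[-3,3]$,
\[
\Big|h(E)(E-E')^2-[f(E)-f(E')][\cN(E)-\cN(E')]\Big|\le C|f_1(E)-f_1(E')|^3 .
\]
Indeed, the left side vanishes unless the segment from $E$ to $E'$ meets the support of $h$. If it does, the left side is $O(|E-E'|^3)$ and $|f_1(E)-f_1(E')|\ge c|E-E'|$. By (\ref{Sres}) and (\ref{third}),
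\begin{equation}\label{second}
\int h(E)(E-E')^2d\mu_T=2\pi v^2T\left[\int h\rho^2dE+o(1)\right].
\end{equation}
In view of (\ref{spread}) this is (\ref{main}) for $\tilde I_n$. If $h(E_n(0))\ne0$, then (\ref{rigid}) gives $|E_n(vT)-E_n(0)|\le CK/N=o(v\sqrt T)$. The triangle inequality in (\ref{spread}) then gives (\ref{main}) for $I_n$.

For an occupation function $f$, the symmetry of $\mu_T$ shows that the energy absorbed is
\[
N\int f(E)(E'-E)\,d\mu_T=-\frac N2\int[f(E)-f(E')](E-E')\,d\mu_T .
\]
As above, the integrand on the right can be replaced by $f'(E)(E-E')^2$, and (\ref{second}) applies.
\end{proof}

\section{The long time behavior for non-random forces}\label{SecGen}

The relation (\ref{ward}) depends on two features of (\ref{model}): the force is Gaussian, and $H(X)$ stays in a plane. In this section both are given up. Consider
\begin{equation}\label{general}
H(X)=g_0(X)H_1+V(X),\qquad V(X)=\sum_{k=1}^{k_0}g_k(X)V_k .
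\end{equation}
Here $H_1$ is a GUE matrix, and the $V_k$ are non-random traceless Hermitian matrices with norms bounded uniformly in $N$. They need not commute. The number $k_0$ and the smooth real functions $g_k$ do not depend on $N$, and
\[
g_k(0)=0\quad(k\ge1),\qquad \tr V'(0)^2=1,\qquad g_0(X)=1-\tfrac12X^2+O(X^3).
\]
The second condition fixes the unit of $X$. The third keeps the width of the spectrum constant to second order, as in (\ref{model}).

\begin{theorem}\label{thm2}
Fix $\epsilon>0$ and let $N^\epsilon T_*\le T\le v^{-2/3-1/60}$. Then in the model (\ref{general}) the limit (\ref{main}) holds for $\tilde I_n$.
\end{theorem}

The proof compares (\ref{general}) with (\ref{model}). Put
\[
x=vT,\qquad Y=v^2T^3\ge1,\qquad \ell=1/(Kx^2),
\]
so that $T/\ell=KY$. The hypotheses give $v^{1/60}\le K^{-10}$ and $N^{-1/2}\le vT_*\le x\le v^{19/60}$. Hence $1\le\ell\le N/K$, and Theorem~\ref{thm1} applies to (\ref{model}) with the same $v$ and $T$. Also
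\begin{equation}\label{small}
K^9xY^6=K^9v^{13}T^{19}\le K^9v^{1/60}\le1/K .
\end{equation}

We work in the eigenbasis of $H_1$ and fix $H_1=\Lambda$ regular. Each $V_k$ is then replaced by $QV_kQ^\dagger$, with one Haar distributed $Q$, and we keep the notation $V_k$. With an independent GUE matrix $H_2$ define
\[
H^\lambda(X)=[\lambda g_0(X)+(1-\lambda)\cos X]\,\Lambda+\sqrt\lambda\,V(X)+\sqrt{1-\lambda}\,H_2\sin X .
\]
Let $U_z$ be the evolution operator from $0$ to $T$ for the Hamiltonian $H^\lambda+z\,\partial_XH^\lambda$, evaluated at $X=vt$, and let $A=U_0^\dagger H^\lambda(vT)U_0-\Lambda$. By (\ref{spread}) we must show that $\av{\tr h(\Lambda)A^2}$ changes by $o(v^2T)$ between $\lambda=0$ and $\lambda=1$. We may take $h$ real. We first express this quantity by the fidelity amplitude
\[
\Phi=\tr h(\Lambda)U_0^\dagger U_z ,
\]
and then compare the amplitudes.

Divide $[0,T]$ into at most $2KY$ pieces of length at most $\ell$. For complex $|z|\le x$, and outside a negligible event, Lemma~\ref{lemD} applies on each piece with $\kappa\le C(x^2\ell+x\sqrt\ell\log N)\le CK^{-1/2}\log N$. The evolution operator of a piece is analytic in $z$, bounded by $2$, and unitary at $z=0$. By the Schwarz lemma its norm is at most $1+3|z|/x$. Hence $\|U_z\|\le e^6$ for $|z|\le z_0=x/(KY)$. At $z=0$ one has $\partial_zU_z=-iU_0A/v$. For real $0<z\le z_0/2$, Cauchy's estimates now give
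\begin{equation}\label{fid}
2\tr h(\Lambda)-2\re\Phi=\tr h(\Lambda)(U_z-U_0)^\dagger(U_z-U_0)=\frac{z^2}{v^2}\tr h(\Lambda)A^2+O\Big(\frac{z^3}{z_0^3}\Big).
\end{equation}
From now on $z$ is real, and only such $z$ enter the averages.

\begin{lemma}\label{lemC}
For $0<z\le x$ and $0<\lambda<1$, $\;|\partial_\lambda\av\Phi|\le K^3xY^3$.
\end{lemma}

\begin{proof}
Join the forward evolution $U_z$ and the backward evolution $U_0^\dagger$ into one unitary evolution $\mathcal U(s,s')$ on $[0,2T]$, so that $\Phi=\tr h(\Lambda)\mathcal U(2T,0)$. The random part of its generator is $\sqrt\lambda\,\mathcal V_s+\sqrt{1-\lambda}\,q(s)H_2$, where $\mathcal V_s=\sum_kq_k(s)V_k$. The coefficients $q,q_k$ are $O(x)$, and $\|\mathcal V_s-q(s)V'(0)\|\le Cx^2$. Therefore
\begin{equation}\label{match}
\tr\mathcal V_s\mathcal V_{s'}=q(s)q(s')+O(x^3).
\end{equation}
By Lemma~\ref{lemD} and subadditivity, outside a negligible event $\mathcal U$ satisfies (\ref{gamma}) on $[0,2T]$ with the constant $\Gamma=CKY\log^2N$. It follows that for matrices $B,B'$ of bounded norm the kernel
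\begin{equation}\label{kernel}
\tr B\,\mathcal U(s,0)\,B'\,\mathcal U(0,s')
\end{equation}
has operator norm at most $C\Gamma$ and Hilbert--Schmidt norm at most $C\sqrt{T\Gamma}$.

We integrate by parts on the unitary group, as in Stein's method for Haar matrices \cite{Meckes}. Let $\nabla_\alpha$ be the derivative along $Q\to e^{i\theta e_\alpha}Q$. For $W=QW_0Q^\dagger$ one has $\nabla_\alpha W=i[e_\alpha,W]$, and (\ref{sumrule}) gives $\sum_\alpha\nabla_\alpha^2W=-2(W-\tr W)$. So for traceless $W$ and any smooth function $\Psi(Q)$,
\begin{equation}\label{haar}
\av{W\Psi}=\frac12\sum_\alpha\av{(\nabla_\alpha W)(\nabla_\alpha\Psi)} .
\end{equation}
For two such matrices $W,W'$ and any $L,M$, (\ref{sumrule}) also gives
\begin{multline}\label{split}
\sum_\alpha\tr[(\nabla_\alpha W)L(\nabla_\alpha W')M]=\tr(W'WL)\tr M+\tr L\tr(WW'M)\\
-\tr(WL)\tr(W'M)-\tr(W'L)\tr(WM).
\end{multline}
Differentiate $\av\Phi$ in $\lambda$. The coefficient of $\Lambda$ contributes $O(x^3T)$. To the other two terms apply (\ref{haar}) and Gaussian integration by parts. With $L=\mathcal U(s,s')$ and $M=\mathcal U(s',0)h(\Lambda)\mathcal U(2T,s)$,
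\[
\partial_\lambda\av\Phi=O(x^3T)+\iint_{s'<s}\Big\langle q(s)q(s')\tr L\tr M-\frac12\sum_\alpha\tr[(\nabla_\alpha\mathcal V_s)L(\nabla_\alpha\mathcal V_{s'})M]\Big\rangle .
\]
Use (\ref{split}), and write each product $V_kV_l$ as its trace plus a traceless matrix. By (\ref{match}) the traces cancel the first term, up to $Cx^3\iint|\tr L\tr M|\le Cx^3T\Gamma$. There remains a bounded number of terms
\[
\iint_{s'<s}q_k(s)q_l(s')\av{\tr(WL)\tr(W'M)} ,
\]
or the same with $L$ and $M$ interchanged. In each of them $W$ is a bounded traceless matrix of the form $QW_0Q^\dagger$, and $W'$ is the identity or one of the $V_j$. We apply (\ref{haar}) once more, to $W$.

If $\nabla_\alpha$ acts on the trace that does not contain $W$, that trace becomes $\tr e_\alpha B$ with $\|B\|\le C(1+xT)\le CxT$. By the Schwarz inequality and (\ref{sumrule}), the sum over $\alpha$ is at most $CxT/N^2$. The contribution is at most $Cx^3T(T/N)^2\le Cx^3T\Gamma^2$.

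If $\nabla_\alpha$ acts on the evolution operator in the trace that contains $W$, it introduces a third time and a third factor $q_j$, and (\ref{split}) cuts this trace in two. With the three times ordered as $s_1>s_2>s_3$, every resulting term is the integral of three factors $q_j$, one for each time, multiplied by
\[
\tr[B_1\mathcal U(s_1,s_2)]\;\tr[B_2\mathcal U(s_2,s_3)]\;\tr[B_3\mathcal U(s_3,0)h(\Lambda)\mathcal U(2T,s_1)] .
\]
The $B_i$ are bounded and independent of the times, so all three kernels have the form (\ref{kernel}). The ordering restricts only the first two. We bound these in the Hilbert--Schmidt norm and the third in the operator norm, and obtain $Cx^3T\Gamma^2$ again. Finally $Cx^3T\Gamma^2\le CxY^3K^2\log^4N\le K^3xY^3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Let $\zeta=K^3xY^3$, which tends to zero by (\ref{small}), and take $z=z_0\zeta^{1/3}$. By (\ref{fid}) and Lemma~\ref{lemC}, the values of $\av{\tr h(\Lambda)A^2}/(v^2T)$ at $\lambda=0$ and $\lambda=1$ differ by at most
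\[
\frac{C\zeta}{z^2T}=C\zeta^{1/3}K^2Y=C\left(K^9xY^6\right)^{1/3}\le CK^{-1/3}.
\]
The bound is uniform over regular $\Lambda$. Averaging over $\Lambda$ and using Theorem~\ref{thm1} at $\lambda=0$ completes the proof.
\end{proof}

\section{Summary and Discussion}\label{SecDisc}

The finite time integral of the force correlation function was calculated for GUE with the exact driven evolution. The leading order formula (\ref{frozen}) of \cite{AF} describes the limit in which $v\to0$ is taken first, and it vanishes beyond $T_H$. For the moving system, in the range $T\ge N^\epsilon T_*$ and $vT\to0$, the averaged integral equals the classical value. The reason is the exact relation (\ref{ward}). It equates the growth of the energy spread with an equilibrium quantity that is determined by times of order one, where the discreteness of the spectrum is not felt. The longer times enter only through upper bounds. In particular, no assumption about the independence of successive Landau--Zener transitions is made.

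For the total force, and for $T\le v^{-2/3-1/60}$, the same value was obtained for the general family (\ref{general}). There the only property of the perturbation that survives is $\tr V'(0)^2$. The last statement of Theorem~\ref{thm1} confirms the rate conjectured in \cite{Sk} over a finite stretch of the motion, for smooth occupation functions and in the stated range of times.

Several restrictions remain. The results are averages over the ensemble, over time and over a fixed energy window, and the motion of $X$ is prescribed. The margin $N^\epsilon$ means that $T/T_*$ grows with $N$, so the limit in which $N\to\infty$ precedes $T/T_*\to\infty$ is not treated. The behavior between $T_H$ and $N^\epsilon T_*$ is not determined. The exponent $1/60$ in Theorem~\ref{thm2} comes from the method of comparison, and the initial Hamiltonian is Gaussian in both theorems. Finally, for the orthogonal and symplectic ensembles the first sum in (\ref{sumrule}) contains an additional term with a transposed matrix, and the derivation of (\ref{ward}) fails. This is consistent with the prediction of \cite{W88} that for these ensembles the rate at low velocity differs from the classical one.

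\end{document}
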